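\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\frontier}{\textsc{Frontier}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Threshold of the Immediate-Release\\ Blockchain Mining Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when honest mining is a Nash equilibrium of the immediate-release
game of Kiayias, Koutsoupias, Kyropoulou and Tselekounis. In this game every
block carries the same reward and becomes public as soon as it is mined, honest
miners break ties in favor of the older block, and a strategic miner chooses
which block to extend. The critical computational power was known to lie between
$0.361$ and $0.455$, and experiments had placed it at $0.418$. We prove that
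honest mining is an equilibrium if and only if no miner has power above $h_0$,
where $h_0$ is the unique root of an equation given by an optimal stopping
recurrence, and that $0.4194<h_0<0.4195$. In particular, the experimental value
is too low. The result covers randomized, history-dependent deviations that keep
any number of forks alive. We obtain the same characterization for the game
truncated at any depth $d\geq 2$, and the same numerical bounds for every
$d\geq 50$, which includes Bitcoin's $d=100$.
\end{abstract}

\section{Introduction}

The Bitcoin protocol \cite{Nakamoto} asks each miner to extend the longest chain
of blocks and to publish what he finds. It cannot enforce either request, so it
matters how large a miner can be before he profits from ignoring them.

Kiayias, Koutsoupias, Kyropoulou and Tselekounis \cite{KKKT} separated the two
requests by introducing two stochastic games. In the \emph{immediate-release}
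game a miner decides only where to mine. In the \emph{strategic-release} game he
also decides when the others may use his blocks. For the first game they proved
that honest mining is a best response for a miner with at most a $0.361$ fraction
of the computational power, and that it is not for a miner with at least $0.455$.
They left the tightening of these bounds as an open problem. In this paper we
close the gap.

\subsection{Forks and the longest chain}

The mined blocks form a tree, and only those on its longest path are rewarded.
The honest strategy, called \frontier, is to mine at the end of this path. When
everybody follows it, each miner's share of the rewards equals his share of the
computational power.

A miner who has just seen a competitor's block may instead keep mining its
parent. If his branch later becomes strictly longer, the others switch to it and
their blocks are discarded, which raises his share. If he falls too far behind,
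he gives up and his work is lost. The longer the race lasts, the more blocks he
has at stake and the larger the deficit he is willing to tolerate. So the value
of starting a race depends on infinitely many later decisions. Moreover, an
abandoned branch stays in the tree, and the miner may return to it.

\subsection{Our results}

We consider the immediate-release game of \cite{KKKT}: rewards are fixed, there
are no network delays, and honest miners leave their branch only for a strictly
longer one. The game has a depth parameter $d$, which bounds the length of a race
and may be infinite.

\begin{itemize}
\item For every $2\leq d\leq\infty$ there is a number $h(d)$ such that \frontier\
is a Nash equilibrium \emph{if and only if} every miner has power at most $h(d)$
(Theorem~\ref{thm:main}). It is the unique root of the equation $u_d(1,0)=1$,
where $u_d$ is given by recurrence~\eqref{eq:rec} below. Up to the threshold, no
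deviation earns more than its fair share, either in expectation at a fixed time
or almost surely in the long run. We do not assume that the deviating miner
maintains a single branch.

\item The thresholds $h(d)$ converge exponentially fast to $h_0=h(\infty)$.
Consequently, $h_0$ can be approximated within $2^{-N}$ in time polynomial
in~$N$.

\item For every $d\geq 50$,
\[
0.4194<h_0\leq h(d)<0.4195
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The experimental value
$h_0=0.418$ reported in \cite[Section~3.2]{KKKT} is therefore too low, although
its rounding $0.42$ is right. The two bounds rest on two tables of inequalities
that are printed in full and can be checked by hand.
\end{itemize}

\paragraph{Open problems:} We do not know whether $h_0$ is algebraic. We also do
not describe the equilibria above the threshold, and we do not know whether a
best response there can require several live branches.

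\subsection{Related work}

The closest work is \cite{KKKT}. From it we take the model and the idea of a
potential that charges a miner his fair share for every new level. Our recurrence
is theirs, with the gain per level fixed to the honest value and the option to
capitulate valued at zero. Lemma~\ref{lem:slope} is a variant of their
gambler's-ruin estimate (their Lemma~1 and Corollary~1). The new ingredients are
the monotonicity of the potential in the deficit and in the computational power,
its extension to arbitrary trees by summing over branches, and the two
certificates.

The immediate-release game was studied further by Koutsoupias et al.\ \cite{KLSO},
who enlarge the range in which \frontier\ is a best response by letting miners
pay forward, which changes the game. Jofr\'e et al.\ \cite{JPSVV} analyze the
Markov chains induced by capitulation policies, in particular by those that
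tolerate a constant deficit. The deviation behind Theorem~\ref{thm:upper} behaves
like such a policy in long races. Grunspan and P\'erez-Marco \cite{GPM} use a
coin-tossing game to compute a threshold for a related question, namely whether a
miner should persist on his branch after an accidental fork. We know of no
earlier proof that improves the lower bound $0.361$, or that characterizes~$h_0$.

Much more is known when blocks may be withheld. Eyal and Sirer \cite{ES} showed
that withholding pays for a miner with more than a third of the power, even if he
loses all ties. Sapirshtein, Sompolinsky and Zohar \cite{SSZ} computed nearly
optimal strategies by linearizing the ratio objective and solving finite Markov
decision processes. Recently Sakurai, Nakai and Shudo \cite{SNS} gave nearly
matching rigorous bounds on the threshold with withholding, for a broad class of
strategies and general tie-breaking parameters. Their certificates are potentials
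with a finite core and affine tails, and our two tables have the same general
shape. Under the tie-breaking rule used here, the threshold with withholding is
at most $1/3$, so these results do not improve the bounds on~$h_0$.

\section{The Mining Game}

There are $n\geq2$ miners with computational powers $p_1,\dots,p_n>0$ that sum to
$1$, and a depth $d\in\{2,3,\dots\}\cup\{\infty\}$.

\begin{definition}[State]
A state is a rooted tree of blocks, together with the creator of each block and
the order of creation. The \emph{level} of a node is its distance from the root.
The \emph{tip} is the oldest node of maximum level, and the \emph{main chain} is
the path from the root to the tip. A node is \emph{stale} if its last common
ancestor with the tip is at distance $d$ or more from the tip.
\end{definition}

Initially the tree consists of the root. In each phase every miner selects a node
that is not stale. Then one miner wins the phase, miner $i$ with probability
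$p_i$, independently of the past and of the selections. His new block is attached
to the node he selected and is seen by everybody. Notice that a node can become
the tip only at the moment of its creation.

Our convention for $d$ is that of \cite[Section~3]{KKKT}: a miner must give up a
race once the competing branch has $d$ blocks. For finite $d$, all but at most
the last $d$ blocks of the main chain are therefore permanent.

\begin{definition}[Strategy]
A strategy selects a node in each phase as a function of the whole history and of
private randomness. The strategy \frontier\ always selects the tip.
\end{definition}

\begin{definition}[Utility]
Let $H_t$ be the level of the tip after $t$ phases, and let $A_t$ be the number of
blocks of a given miner on the main chain at that time. His utility is
$\E[\liminf_{t}A_t/H_t]$.
\end{definition}

Our results remain true with $\limsup$ in place of $\liminf$, as the statement of
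Theorem~\ref{thm:main} makes clear. When all miners play \frontier, miner $i$ has
utility~$p_i$.

\section{The Immediate-Release Game}

Fix one miner, Miner~1, with power $p$, and let the others play \frontier. They
all select the same node, so we regard them as a single Miner~2. From now on
$A_t$ refers to Miner~1. We write
\[
q=1-p,\qquad \rho=\frac pq,\qquad \sigma_k=\frac{\rho^{k+1}}{q}\quad(k\geq0).
\]
Since $1/q=1+\rho$ and $p/\rho+q\rho=1$, we have
\begin{equation}\label{eq:sigma}
\sigma_0=\rho+q\sigma_1,\qquad \sigma_k=p\sigma_{k-1}+q\sigma_{k+1}\quad(k\geq1).
\end{equation}

We begin with a single race. Its \emph{position} is a pair $(a,k)$ of nonnegative
integers: Miner~1 has a branch of $a$ blocks, and the branch of Miner~2 has $a+k$
blocks. If Miner~2 wins the phase, the position becomes $(a,k+1)$. If Miner~1
wins it, the position becomes $(a+1,k-1)$ when $k\geq1$; when $k=0$ he wins the
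race, and his $a+1$ blocks enter the main chain. Before any phase he may give up.
His score is the number of blocks that he gets onto the main chain, minus $p$ for
every further increase of the level of the tip.

It is convenient to measure the optimal expected score in units of $q$. For a
function $f$ on positions, define $Tf=T_pf$ by
\[
Tf(a,k)=
\begin{cases}
\rho a+q f(a,1), & k=0,\\
p\,\bigl(f(a+1,k-1)-1\bigr)+q f(a,k+1), & k\geq1.
\end{cases}
\]
For finite $d$, the \emph{potential} $u_d$ is given by
\begin{equation}\label{eq:rec}
u_d(a,k)=
\begin{cases}
0, & a+k\geq d,\\
\max\{0,\;Tu_d(a,k)\}, & a+k<d.
\end{cases}
\end{equation}
Both moves increase $2a+k$ by one, and $2a+k\geq 2d$ implies $a+k\geq d$. So
\eqref{eq:rec} defines $u_d$ by downward induction on $2a+k$, which we call
\emph{backward induction}. The operator $T$ is monotone, and backward induction
gives $u_d\leq u_{d+1}$. We let $u_\infty=\lim_d u_d$, with values in
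$[0,\infty]$; it satisfies \eqref{eq:rec} with $d=\infty$. We write $u_d^p$ when
the dependence on $p$ matters.

To return to the original units, put $V(a,k)=q\,u_d(a,k)$ for $k\geq0$, and
$V(a+1,-1)=a+1-p$. Then \eqref{eq:rec} says that for all $a,k\geq0$ with $a+k<d$,
\begin{equation}\label{eq:V}
V(a,k)=\max\bigl\{0,\;pV(a+1,k-1)+q\,\bigl(V(a,k+1)-p\bigr)\bigr\}.
\end{equation}

\subsection{\frontier\ is a NE iff \boldmath$p\leq h(d)$}

Our main result is that one value of the potential decides the whole game.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3,\dots\}\cup\{\infty\}$. The equation $u_d^p(1,0)=1$ has exactly one
root $p=h(d)$ in $(0,1)$. In the immediate-release game of depth $d$, when
Miner~2 plays \frontier:
\begin{enumerate}
\item[(i)] If $p\leq h(d)$, every strategy of Miner~1 satisfies
$\E A_t\leq p\,\E H_t$ for all $t$, and $\limsup_t A_t/H_t\leq p$ almost surely.
\item[(ii)] If $p>h(d)$, Miner~1 has a strategy for which $A_t/H_t$ converges
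almost surely to a constant larger than $p$.
\end{enumerate}
Hence \frontier\ is a Nash equilibrium if and only if $p_i\leq h(d)$ for every
miner $i$. Moreover, $h(d)$ is non-increasing in $d$, and $h_0=h(\infty)<1/2$
satisfies, for all finite $d$,
\begin{equation}\label{eq:rate}
0\leq h(d)-h_0\leq d\,\bigl(4h_0(1-h_0)\bigr)^d .
\end{equation}
\end{theorem}

We first study the potential, and then transfer what we learn from a single race
to the full game. Most upper bounds on the potential will come from the following
comparison principle.

\begin{lemma}\label{lem:compare}
Let $f\geq0$ be defined on the positions with $a\geq a_0$, and suppose that
$Tf\leq f$ at those with $a+k<d$. Then $u_d\leq f$ at all positions with
$a\geq a_0$.
\end{lemma}
\begin{proof}
For finite $d$ use backward induction: either $u_d(a,k)=0$, or $a+k<d$ and
$u_d(a,k)=Tu_d(a,k)\leq Tf(a,k)\leq f(a,k)$. For $d=\infty$, the hypothesis holds
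for every finite depth, and we pass to the limit.
\end{proof}

The next lemma bounds the value of one more block at stake.

\begin{lemma}\label{lem:slope}
At every position, $u_d(a+1,k)\leq u_d(a,k)+\sigma_k$.
\end{lemma}
\begin{proof}
It suffices to treat finite $d$. For $a\geq1$ let $f(a,k)=u_d(a-1,k)+\sigma_k$. If
$a+k<d$, then \eqref{eq:sigma} gives $Tf(a,k)=Tu_d(a-1,k)+\sigma_k\leq f(a,k)$.
Apply Lemma~\ref{lem:compare}.
\end{proof}

\begin{definition}
A power $p\in(0,1)$ is \emph{safe} for depth $d$ if $u_d^p(1,0)\leq1$.
\end{definition}

Since $u_d(1,0)\geq\rho$, every safe $p$ has $\rho\leq1$, that is, $p\leq1/2$.
Also, $p$ is safe for $d=\infty$ exactly when it is safe for all finite $d$.
Although safety concerns a single position, it controls the shape of the entire
potential.

\begin{lemma}\label{lem:shape}
If $p$ is safe for depth $d$, then at every position
\[
u_d(a,k+1)\leq u_d(a,k)\qquad\text{and}\qquad u_d(a,k)\leq a\sigma_k .
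\]
In particular, $u_d(0,k)=0$ for all $k$.
\end{lemma}
\begin{proof}
Again it suffices to treat finite $d$. We prove the first inequality by backward
induction. It is trivial if $a+k+1\geq d$. Otherwise it is enough to show that
$Tu_d(a,k+1)\leq Tu_d(a,k)$. For $k\geq1$ this follows term by term from the
induction hypothesis at $(a+1,k-1)$ and $(a,k+1)$. For $k=0$,
Lemma~\ref{lem:slope} and safety give $u_d(a+1,0)\leq 1+a\sigma_0\leq 1+a/q$.
Together with the induction hypothesis at $(a,1)$, this yields
\[
Tu_d(a,1)=p\bigl(u_d(a+1,0)-1\bigr)+q\,u_d(a,2)\leq\rho a+q\,u_d(a,1)=Tu_d(a,0).
\]

Now $u_d(0,0)=q\,u_d(0,1)\leq q\,u_d(0,0)$. So $u_d(0,0)=0$, and therefore
$u_d(0,k)=0$ for all $k$. The second inequality follows from
Lemma~\ref{lem:slope}.
\end{proof}

We use this to show that the safe powers form an interval.

\begin{lemma}\label{lem:monotone}
If $p'$ is safe for depth $d$ and $p<p'$, then
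\[
u_d^{p'}(1,0)-u_d^{p}(1,0)\geq(p'-p)\,(q^{-2}-1)>0 .
\]
\end{lemma}
\begin{proof}
Let $q'=1-p'$ and $f=u_d^{p'}$. We check that $T_pf\leq f$ when $a+k<d$.

For $k\geq1$, the quantity $T_xf(a,k)$ is an affine function of $x$. At $x=0$ it
equals $f(a,k+1)$, which is at most $f(a,k)$ by Lemma~\ref{lem:shape}. At $x=p'$
it is at most $f(a,k)$ by \eqref{eq:rec}. Hence the same is true at $x=p$. For
$k=0$ we have $f(a,0)=T_{p'}f(a,0)$, and so
\begin{equation}\label{eq:k0}
f(a,0)-T_pf(a,0)=(p'-p)\Bigl(\frac{a}{qq'}-f(a,1)\Bigr).
\end{equation}
This is nonnegative, because $f(a,1)\leq a/q'$ by Lemma~\ref{lem:shape}.

Lemma~\ref{lem:compare} gives $u_d^p\leq f$, and thus
$u_d^p(1,0)=T_pu_d^p(1,0)\leq T_pf(1,0)$. The claim follows from \eqref{eq:k0}
with $a=1$, since $q'<q$ and $f(1,1)\leq f(1,0)\leq1$.
\end{proof}

We can now prove the statements about the root.

\begin{lemma}\label{lem:root}
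For every $2\leq d\leq\infty$ the safe powers form an interval $(0,h(d)]$, and
$h(d)$ is the only root of $u_d^p(1,0)=1$. The sequence $h(d)$ is non-increasing,
$h_0<1/2$, and \eqref{eq:rate} holds.
\end{lemma}
\begin{proof}
Suppose that $p\leq(3-\sqrt5)/2\approx0.382$, so that $\sigma_k\leq\sigma_0\leq1$.
By \eqref{eq:sigma}, the function $f(a,k)=a\sigma_k$ satisfies $Tf(a,0)=f(a,0)$,
and $Tf(a,k)=f(a,k)+p(\sigma_{k-1}-1)\leq f(a,k)$ for $k\geq1$. As $f(1,0)\leq1$,
Lemma~\ref{lem:compare} shows that $p$ is safe for every depth.

For finite $d$, the value $u_d^p(1,0)$ is continuous in $p$ and exceeds $1$ for
$p>1/2$. With Lemma~\ref{lem:monotone}, this shows that the safe powers form an
interval $(0,h(d)]$ whose right endpoint is the only root. The sequence $h(d)$ is
non-increasing because $u_d\leq u_{d+1}$. So the safe powers for $d=\infty$ form
the interval $(0,h_0]$, where $h_0=\lim_d h(d)>0.38$. At $p=1/2$ we have
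$u_3(1,0)=5/4$, hence $h_0\leq h(3)<1/2$.

It remains to prove \eqref{eq:rate} and that $h_0$ is the only root for
$d=\infty$. Let $d<D$ be finite, let $p=h(D)$, and put
\[
z(a,k)=\frac dq\,(2p)^{k+1}(4pq)^{d-a-k}.
\]
We claim that $u_D\leq u_d+z$ whenever $a+k\leq d$. For $a+k=d$ this follows from
$u_D(a,k)\leq a\sigma_k$ and $\rho\leq2p$. For $a+k<d$ it follows by backward
induction, because $p\,z(a+1,k-1)=q\,z(a,k+1)=z(a,k)/2$. At position $(1,0)$,
where $u_D=1$, the claim reads
\begin{equation}\label{eq:trunc}
1-u_d^p(1,0)\leq\frac{d\,(4pq)^d}{2q^2}.
\end{equation}
Both sides are continuous in $p$. Letting $D\to\infty$, we obtain
\eqref{eq:trunc} for $p=h_0$.

Take $p=h_0$ from now on. Since $4pq<1$, letting $d\to\infty$ in \eqref{eq:trunc}
gives $u_\infty(1,0)\geq1$, and equality holds because $h_0$ is safe. There is no
other root by Lemma~\ref{lem:monotone}. Finally, if $h(d)>h_0$, the same lemma
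with $p'=h(d)$ and \eqref{eq:trunc} give
\[
h(d)-h_0\leq\frac{d\,(4pq)^d}{2(1-q^2)}\leq d\,(4pq)^d,
\]
where we used $q<0.62$.
\end{proof}

We turn to the full game, in which Miner~1 may have many branches and switch
among them. We regard each branch as a separate race and add up their potentials.

\begin{definition}
A node is \emph{foreign} if it is the root or was mined by Miner~2. A
\emph{cluster} consists of a foreign node and all blocks of Miner~1 whose nearest
foreign ancestor it is. For a cluster $G$ at time $t$, let $m$ be the largest
level in $G$, and let $e$ be the largest level of a node of $G$ that has ever been
the tip. The \emph{position} of $G$ is $(a_G,k_G)=(m-e,\;H_t-m)$.
\end{definition}

Every foreign node is the tip when it is created, so $e$ is well defined. Let
$A_t^*=\max_{s\leq t}A_s$.

\begin{lemma}\label{lem:cluster}
Let $G$ be a cluster at time $t$.
\begin{enumerate}
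\item[(i)] The path from the root to a deepest node of $G$ contains at most
$A^*_t+a_G$ blocks of Miner~1.
\item[(ii)] If some node of $G$ is not stale, then $a_G+k_G<d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The paths from the root to the nodes of $G$ all contain the same foreign
nodes. The path to the node at level $e$ that has been the tip contains at most
$A_t^*$ blocks of Miner~1, and a path to a node of $G$ at level $m$ contains $m-e$
more.

(ii) Let $v\in G$ be a node that is not stale, and let $w$ be its last common
ancestor with the tip. The level of $w$ exceeds $H_t-d$. Since $a_G+k_G=H_t-e$, it
suffices to show that this level is at most $e$. If $w\notin G$, then $w$ is an
ancestor of the foreign node of $G$, whose level is at most $e$. If $w\in G$,
consider the last node of $G$ on the main chain. It is at least as deep as $w$,
and it is either the tip or the parent of a block of Miner~2. In both cases it has
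been the tip.
\end{proof}

\begin{lemma}\label{lem:safe}
If $p$ is safe for depth $d$, then every strategy of Miner~1 satisfies
$\E A_t\leq p\,\E H_t$ for all $t$, and $\limsup_tA_t/H_t\leq p$ almost surely.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shape}, for $k\geq0$ the function $V(a,k)$ is non-increasing in
$k$ and satisfies $0\leq V(a,k)\leq a\rho^{k+1}$. Define
\[
X_t=A_t^*-pH_t+\sum_G V(a_G,k_G),
\]
where the sum is over the clusters at time $t$. Then $X_0=0$ and
$A_t-pH_t\leq X_t$.

Suppose that in phase $t+1$ Miner~1 selects a node $v$ of a cluster $G$ with
position $(a,k)$. For every other existing cluster $G'$, the number $a_{G'}$ does
not change in this phase and $k_{G'}$ does not decrease. So its term does not
increase. There are four cases.
\begin{itemize}
\item Miner~2 wins. Then $H$ grows by one, $A^*$ is unchanged, $G$ moves to
$(a,k+1)$, and a new cluster appears at $(0,0)$, where $V$ vanishes. Thus
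$X_{t+1}-X_t\leq V(a,k+1)-p-V(a,k)\leq0$.
\item Miner~1 wins, and $v$ is not a deepest node of $G$. Then $X_{t+1}=X_t$.
\item Miner~1 wins, $v$ is a deepest node of $G$, and $k\geq1$. The tip is
unchanged, and $X_{t+1}-X_t=V(a+1,k-1)-V(a,k)$.
\item Miner~1 wins, $v$ is a deepest node of $G$, and $k=0$. The new block is the
tip, $H$ grows by one, and $G$ moves to $(0,0)$. By Lemma~\ref{lem:cluster}(i),
$A^*$ grows by at most $a+1$. Thus
$X_{t+1}-X_t\leq a+1-p-V(a,0)=V(a+1,-1)-V(a,0)$.
\end{itemize}
Put $Y_{t+1}=0$ if $v$ is not a deepest node of $G$. Otherwise put
\[
Y_{t+1}=
\begin{cases}
V(a+1,k-1)-V(a,k) & \text{if Miner 1 wins the phase,}\\
V(a,k+1)-p-V(a,k) & \text{if Miner 2 wins the phase.}
\end{cases}
\]
We have shown that $X_{t+1}-X_t\leq Y_{t+1}$, and therefore
\begin{equation}\label{eq:sum}
A_t-pH_t\leq Y_1+\dots+Y_t .
\end{equation}
Let $\mathcal F_t$ be generated by the first $t$ phases and the selection for
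phase $t+1$. By Lemma~\ref{lem:cluster}(ii) we have $a+k<d$, so \eqref{eq:V} gives
$\E[Y_{t+1}\mid\mathcal F_t]\leq0$. Taking expectations in \eqref{eq:sum} proves
the first claim.

For the second claim we show that $\sup_t\E Y_t^2<\infty$. All values of $V$ in
the definition of $Y_{t+1}$ lie in $[0,(a+1)\rho^k]$, so
$|Y_{t+1}|\leq a\rho^k+2$. For finite $d$ this is at most $d+2$.

For $d=\infty$ we have $p<1/2$ by Lemma~\ref{lem:root}. Let $s\leq t$ be the last
time at which a node of $G$ became the tip, so that $H_s=e$. Let $N_1$ and $N_2$
be the numbers of phases among $s+1,\dots,t$ won by Miner~1 and Miner~2. All nodes
of $G$ at levels greater than $e$ were mined by Miner~1 in these phases, so
$a\leq N_1\leq t-s$. Each block of Miner~2 increases $H$, so
$k=H_t-e-a\geq N_2-N_1$. As $k\geq0$ and $\rho<1$,
\[
(a\rho^k)^2\leq a^2\rho^{k/2}\leq(t-s)^2\rho^{(N_2-N_1)/2}.
\]
We bound the right-hand side by its sum over all values $s=0,\dots,t$. For each
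fixed $s$ we have $\E\rho^{(N_2-N_1)/2}=(2\sqrt{pq})^{t-s}$. Hence
\[
\E(a\rho^k)^2\leq\sum_{j\geq0}j^2(2\sqrt{pq})^j<\infty,
\]
uniformly in $t$.

The martingale differences $\xi_t=Y_t-\E[Y_t\mid\mathcal F_{t-1}]$ thus have
bounded second moments. So $\sum_t\xi_t/t$ converges almost surely, and
$(\xi_1+\dots+\xi_t)/t\to0$ by Kronecker's lemma. Since $Y_t\leq\xi_t$,
inequality \eqref{eq:sum} gives $\limsup_t(A_t-pH_t)/t\leq0$. Finally, $H_t$ is at
least the number of phases won by Miner~2, so $\liminf_tH_t/t\geq q>0$ almost
surely. The second claim follows.
\end{proof}

The last lemma gives the converse.

\begin{lemma}\label{lem:unsafe}
If $p$ is not safe for depth $d$, then Miner~1 has a strategy for which $A_t/H_t$
converges almost surely to a constant larger than $p$.
\end{lemma}
\begin{proof}
We may assume that $d$ is finite, since a power that is unsafe for $d=\infty$ is
unsafe for some finite depth, and the strategy below remains legal when the depth
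grows.

Miner~1 plays a sequence of races, each starting from the current tip in position
$(0,0)$. He continues at $(0,0)$ and $(0,1)$ and gives up at $(0,2)$. At positions
with $a\geq1$ he continues exactly when $u_d(a,k)>0$. He thus continues only when
$a+k<d$, so the strategy is legal and a race lasts at most $2d$ phases.

Let $R$ be the number of his blocks that a race adds to the main chain, and let
$L\geq1$ be the number of levels it adds. By \eqref{eq:V} and backward induction,
his expected score from position $(1,0)$ onwards is $V(1,0)$. Conditioning on the
first two phases,
\[
\E[R-pL]=p(1-p)+q\bigl(-p+pV(1,0)-qp\bigr)=pq^2\bigl(u_d(1,0)-1\bigr)>0 .
\]
The races are independent, identically distributed and of bounded length. By the
strong law of large numbers, $A_t/H_t\to\E R/\E L>p$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:root} gives all statements about the numbers $h(d)$, and shows that
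$p$ is safe exactly when $p\leq h(d)$. Parts (i) and (ii) are then
Lemmas~\ref{lem:safe} and~\ref{lem:unsafe}. Since \frontier\ gives miner $i$
utility $p_i$, it is a best response for him if and only if $p_i\leq h(d)$.
\end{proof}

As examples, $u_2(1,0)=\rho$ gives $h(2)=1/2$. For $p\geq1/3$ we have
$u_3(1,0)=\rho+pq(2\rho-1)$, so $h(3)\approx0.4548$ is a root of
$3p^3-4p^2-p+1$. This is the upper bound of \cite{KKKT}. To approximate $h_0$
within $2^{-N}$, it suffices by \eqref{eq:rate} to take $d=O(N)$ and locate $h(d)$
by bisection. Each step evaluates \eqref{eq:rec} at $O(d^2)$ positions, with
rational numbers of length polynomial in~$N$.

\subsection{Lower bound}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:compare}, a lower bound on $h_0$
needs only a function $f\geq0$ with $Tf\leq f$ and $f(1,0)<1$. These are
infinitely many inequalities, but they reduce to finitely many if $f$ is
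eventually affine in $a$ with slopes~$\sigma_k$.

\begin{theorem}\label{thm:lower}
We have $h_0>0.4194$. Hence, in the immediate-release game of any depth
$2\leq d\leq\infty$, \frontier\ is a Nash equilibrium when $p_i\leq0.4194$ for
every miner~$i$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The function $f(a,k)$ for $p=0.4194$. The decimals are exact. Blank
entries, and all entries with $k\geq6$ in these rows, are $0$.}
\label{tab:f}
\medskip
\begin{tabular}{r|llllll}
$a$ & $k=0$ & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\ \hline\hline
1 & 0.9999 & 0.4780 & 0.0413 & & & \\
2 & 2.0825 & 1.0984 & 0.3147 & & & \\
3 & 3.1833 & 1.7503 & 0.6175 & 0.0079 & & \\
4 & 4.3185 & 2.4613 & 1.0187 & 0.1797 & & \\
5 & 5.4582 & 3.1801 & 1.4283 & 0.3571 & & \\
6 & 6.6050 & 3.9112 & 1.8513 & 0.5439 & & \\
7 & 7.7627 & 4.6610 & 2.2968 & 0.7529 & 0.0105 & \\
8 & 8.9339 & 5.4341 & 2.7805 & 1.0248 & 0.1261 & \\
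9 & 10.1074 & 6.2110 & 3.2688 & 1.3006 & 0.2440 & \\
10 & 11.2840 & 6.9934 & 3.7632 & 1.5817 & 0.3649 & \\
11 & 12.465 & 7.783 & 4.266 & 1.870 & 0.490 & \\
12 & 13.651 & 8.581 & 4.779 & 2.168 & 0.622 & \\
13 & 14.844 & 9.392 & 5.307 & 2.482 & 0.767 & \\
14 & 16.045 & 10.216 & 5.856 & 2.827 & 0.956 & 0.068\\
15 & 17.250 & 11.048 & 6.416 & 3.184 & 1.161 & 0.157\\
16 & 18.460 & 11.888 & 6.984 & 3.550 & 1.373 & 0.250\\
17 & 19.675 & 12.736 & 7.563 & 3.927 & 1.594 & 0.347\\
18 & 20.897 & 13.596 & 8.156 & 4.318 & 1.826 & 0.452\\
19 & 22.126 & 14.469 & 8.766 & 4.727 & 2.076 & 0.569\\
20 & 23.363 & 15.356 & 9.395 & 5.161 & 2.355 & 0.711\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Let $p=0.4194$ and $q=0.5806$. Then $\rho<0.7223562$, and
$\sigma_0,\dots,\sigma_5$ are at most
\[
1.2442,\quad 0.8988,\quad 0.6492,\quad 0.4690,\quad 0.3388,\quad 0.2447 .
\]
Define $f(a,k)$ by Table~\ref{tab:f} for $1\leq a\leq20$, and by
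\[
f(a,k)=f(20,k)+(a-20)\,\sigma_k\qquad\text{for $a>20$ and all $k\geq0$.}
\]
We verify that $Tf\leq f$ at every position with $a\geq1$.

\emph{Printed entries with $a\leq19$.} Each of them is $Tf(a,k)$ rounded up to the
displayed number of decimals. Here $Tf(a,k)$ involves only the entry to the right
and, for $k\geq1$, the entry below and to the left. For instance, in the first
row,
\begin{align*}
Tf(1,2)&=0.4194\cdot0.0984=0.04126\ldots,\\
Tf(1,1)&=0.4194\cdot1.0825+0.5806\cdot0.0413=0.47797\ldots,\\
Tf(1,0)&=\rho+0.5806\cdot0.4780=0.99988\ldots.
\end{align*}

\emph{Printed entries with $a=20$.} By the bounds on $\sigma_k$, the values
$Tf(20,0),\dots,Tf(20,5)$ are at most
\[
23.3629,\quad 15.3557,\quad 9.3944,\quad 5.1605,\quad 2.3547,\quad 0.7104,
\]
and these are below the entries of the last row.

\emph{Zero entries with $a\leq20$.} Here $k\geq1$ and $f(a,k+1)=0$, so we need
$f(a+1,k-1)\leq1$. For $a\leq19$ this is visible in the table; the largest value
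that occurs is $f(14,4)=0.956$. For $a=20$ we have
$f(21,5)\leq0.711+0.2447<1$, and $f(21,j)=\sigma_j<1$ for $j\geq6$.

\emph{Positions with $a>20$.} By \eqref{eq:sigma},
$Tf(a,k)=Tf(20,k)+(a-20)\sigma_k\leq f(a,k)$.

Lemma~\ref{lem:compare} now gives $u_\infty(1,0)\leq f(1,0)<1$. So $p$ is safe and
is not the root, that is, $p<h_0$.
\end{proof}

\subsection{Upper bound}

For the opposite bound we evaluate one deviation. Once Miner~1 has a block at
stake, he tolerates a deficit of $2$ while $a\leq2$, of $3$ while $3\leq a\leq7$,
and of $4$ afterwards. The proof also bounds what he loses by cutting the race off
at depth~$50$.

\begin{theorem}\label{thm:upper}
We have $h(50)<0.4195$. Hence, in the immediate-release game of any depth
$50\leq d\leq\infty$, \frontier\ is not a Nash equilibrium when $p_i\geq0.4195$
for some miner~$i$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The function $y(a,k)$ for $p=0.4195$, and the vectors $\tau$ and $c$. The
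decimals are exact. Blank entries, and all entries with $k\geq5$, are $0$.}
\label{tab:y}
\medskip
\begin{tabular}{r|lllll}
$a$ & $k=0$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline\hline
1 & 1.00010 & 0.47796 & 0.04103 & & \\
2 & 2.08259 & 1.09783 & 0.31383 & & \\
3 & 3.18273 & 1.74811 & 0.61444 & 0.00557 & \\
4 & 4.31689 & 2.45699 & 1.01330 & 0.17577 & \\
5 & 5.45477 & 3.17228 & 1.41900 & 0.35049 & \\
6 & 6.59847 & 3.89761 & 1.83550 & 0.53264 & \\
7 & 7.75115 & 4.63839 & 2.26972 & 0.72998 & \\
8 & 8.91615 & 5.40040 & 2.74013 & 0.98902 & 0.10518\\ \hline
$\tau_k$ & 1.16551 & 0.76290 & 0.47196 & 0.26172 & 0.10979\\
$c_k$ & 1.5 & 1.9 & 1.6 & 1 & 0.42\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Let $p=0.4195$ and $q=0.5805$, so that $\rho>0.7226528$. Define $y(a,k)$ by
Table~\ref{tab:y} for $1\leq a\leq8$, and by $y(a,k)=y(8,k)+(a-8)\tau_k$ for
$a>8$.

Each printed entry in rows $1$ to $8$ is $Ty(a,k)$ rounded down to five decimals.
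For instance,
\begin{align*}
Ty(8,4)&=0.4195\,(0.98902+0.26172-1)=0.105185\ldots,\\
Ty(1,0)&=\rho+0.5805\cdot0.47796=1.000108\ldots.
\end{align*}
Likewise, $\tau_0$ is $\rho+q\tau_1$ rounded down, and for $1\leq k\leq4$ the
entry $\tau_k$ is $p\tau_{k-1}+q\tau_{k+1}$ rounded down. So for $k\leq4$ the
difference $Ty(a,k)-y(a,k)$ is non-decreasing in $a\geq8$. We conclude that
\begin{equation}\label{eq:sub}
y(a,k)\leq Ty(a,k)\qquad\text{whenever } y(a,k)>0 .
\end{equation}

Next let $z(a,k)=50\,(3/4)^{50-a-k}\,c_k$, and put $c_{-1}=0$. We have
$4q/3=0.774$, and for $k=0,\dots,4$ the numbers $p\,c_{k-1}+0.774\,c_{k+1}$ are
\[
1.4706,\quad 1.86765,\quad 1.57105,\quad 0.99628,\quad 0.4195 .
\]
Each is at most $c_k$, and therefore
\begin{equation}\label{eq:z}
p\,z(a+1,k-1)+q\,z(a,k+1)\leq z(a,k)\qquad(0\leq k\leq4).
\end{equation}

We show by backward induction that $u_{50}\geq y-z$ at all positions with $a\geq1$
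and $a+k\leq50$. This is trivial where $y$ vanishes, so assume that $y(a,k)>0$,
and hence $k\leq4$. If $a+k=50$, then $a>8$, and the inequalities
$y(8,k)\leq8\tau_k$ and $\tau_k\leq c_k$ give
\[
y(a,k)\leq a\tau_k\leq50\,c_k=z(a,k).
\]
If $a+k<50$, the induction hypothesis, \eqref{eq:sub} and \eqref{eq:z} give
\[
u_{50}(a,k)\geq Tu_{50}(a,k)\geq Ty(a,k)-p\,z(a+1,k-1)-q\,z(a,k+1)
\geq y(a,k)-z(a,k).
\]

Finally, $z(1,0)=100\,(3/4)^{50}<0.00006$, so
$u_{50}(1,0)>1.0001-0.00006>1$. Thus $p$ is not safe for depth $50$, that is,
$h(50)<0.4195$. Since $h(d)$ is non-increasing, the second statement follows from
Theorem~\ref{thm:main}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give
$0.4194<h_0\leq h(d)<0.4195$ for every $d\geq50$.

\end{document}
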